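# Optimization, Compression, and the Boundary of MAX NP

Claude

*Autonomous unpublished manuscript*

We ask by how much an approximation-preserving reduction must inflate the optimum. Assuming NP ⊄ coNP/poly, we show that the unweighted class MAX NP of Papadimitriou and Yannakakis has no complete problem under L-reductions: the number of existential quantifiers gives a strict hierarchy. Under the same assumption, node cover, the traveling salesman problem with distances one and two, and set cover with sets of size three do not L-reduce to any problem in MAX NP. For the first two, a reduction must essentially square the optimum, and this is enough. The proofs measure how far an instance can be compressed if a solution with relative error $OPT^{-\delta}$ is to remain recoverable.

## 1. INTRODUCTION AND DEFINITIONS

Papadimitriou and Yannakakis [PY] introduced the classes MAX SNP and MAX NP, together with the L-reduction. They found many complete problems for the smaller class and none for the larger. They placed node cover in MAX SNP when the degrees are bounded, and they suggested that one might prove certain problems to lie outside MAX NP.

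Later work changed the reduction. An L-reduction may increase the optimum by only a constant factor. Khanna, Motwani, Sudan, and Vazirani [KMSV] dropped this requirement, and showed that every problem with polynomially bounded costs and a constant-factor approximation algorithm then reduces to MAX 3SAT. Crescenzi and Trevisan [CT] proved MAX 3SAT complete for MAX NP by elementary means, with a reduction that depends on the desired error. L-reductions were found too strict for problems with exponentially large costs [CKST]. That objection does not apply to MAX SAT or node cover, whose costs are small.

We ask what was given up in this change. *How much must the optimum grow in a reduction that preserves relative error?* Assuming NP ⊄ coNP/poly (which holds unless the polynomial hierarchy collapses), we show that each existential quantifier removed from a MAX NP formula costs, in the worst case, essentially another factor of $OPT$. Thus the complete problem missing from [PY] does not exist. We also show that node cover needs such a factor to reach *any* problem of MAX NP.

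Our tool is compression. Kratsch [K] proved that problems in MAX NP have polynomial kernels. Polynomial lower bounds on exact compression, building on [FS], are known for node cover [DvM], set packing and covering [DM], and Hamilton cycle [JP]. These methods would suffice to rule out a complete problem. They do not exclude node cover from MAX NP, since its exact compression is no larger than that of MAX SAT.

The difference appears when a small error is allowed. At relative error $OPT^{-\delta}$, with $\delta$ small, every problem in MAX NP compresses to nearly linear size. We prove that node cover still needs nearly quadratic size, for every $\delta>0$. This extends the kernel bound of Dell and van Melkebeek [DvM] to approximate kernels, in the sense of [LPRS], of that accuracy. (For upper bounds with larger error and several rounds of interaction, see [FL+].) The usual lower bounds hide one satisfiable formula among many, and an approximate solution can afford to overlook it. We hide a whole column of them. Our analysis builds on Drucker's use of information theory, the minimax theorem, and statistical zero knowledge [Dr].

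We turn to the definitions. Costs are nonnegative integers. The *error* of a solution of cost $c$ is $|c-OPT(I)|$. Throughout, $m=\max(2,OPT(I))$.

The class MAX NP$_\ell$ consists of the problems
$$\max_S\,|\{\bar x:\exists y_1\cdots\exists y_\ell\ \psi(\bar x,\bar y,G,S)\}|,$$
where $G$ is the input structure, $S$ is a tuple of relations, and $\psi$ is quantifier free. We allow equality, and sums of several such counts. MAX SNP is MAX NP$_0$, and MAX NP is the union of all the levels.

A *reduction of degree* $a\ge0$ from $\Pi$ to $\Pi'$ consists of two polynomial-time algorithms. For some constants $\alpha,\beta$:

(a) The first maps each instance $I$ of $\Pi$ to an instance $I'$ of $\Pi'$ with $OPT(I')\le\alpha m^{1+a}$.

(b) The second, given $I$ and a solution of $I'$ with error $E$, finds a solution of $I$ with error at most $\beta m^{-a}E$.

An L-reduction is the case $a=0$, with $OPT(I)$ in place of $m$. A reduction of any degree multiplies relative error by at most $2\alpha\beta$, so the degree measures only the inflation of the optimum.

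Let $0<\delta\le1$. A *$(\delta,\sigma)$-summary* for $\Pi$ consists of polynomial-time algorithms $f,g$ and an arbitrary function $h$ of polynomially bounded output length. For every instance $I$, the string $f(I)$ must have length $O(m^\sigma)$, and $g(I,h(f(I)))$ must be a solution with error $O(m^{1-\delta})$. One may think of $h$ as an all-powerful adviser who is consulted once. Let $\sigma_\Pi(\delta)$ be the infimum of the $\sigma\ge0$ for which a summary exists.

PROPOSITION 1. *If $\Pi$ reduces to $\Pi'$ with degree $a$, then*
$$\sigma_\Pi(\delta)\le(1+a)\,\sigma_{\Pi'}\big(\delta/(1+a)\big).$$

*Proof.* Apply a $(\delta/(1+a),\sigma)$-summary to $I'$. Its length is $O(m^{(1+a)\sigma})$. It yields error $O(m^{1+a-\delta})$ in $I'$, and hence $O(m^{1-\delta})$ in $I$. ∎

## 2. SEPARATIONS

We consider four problems, all discussed in [PY].

1. MAX GSAT($B$): We are given a list of clauses, possibly with repetitions, and wish to satisfy as many as possible. A clause is a disjunction of any number of conjunctions, each of at most $B$ literals. The case $B=1$ is MAX SAT. With one input relation for each sign pattern, the problem is in MAX NP$_B$.

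2. NODE COVER: Find a smallest node cover of a graph. The degrees are arbitrary.

3. SET COVER-3: Find a smallest cover from a family of sets of size at most three. An element may lie in any number of sets.

4. TSP(1, 2): Find a shortest tour when all distances are symmetric and equal to 1 or 2.

We begin with the property shared by all of MAX NP. The idea of shortening disjunctions, and repairing the loss by a random perturbation, comes from [CT]. We need the best exponent, for arbitrary formulas.

THEOREM 1. *If $\Pi$ is in* MAX NP$_\ell$*, then $\sigma_\Pi(\delta)\le1+\ell\delta$.*

*Proof.* We treat a single count; in a sum, the same argument applies to all terms at once. Put $\psi$ in disjunctive normal form, and suppose that it has $v$ variables and $p$ occurrences of $S$. Call each value of $\bar x$ a *clause*. A *witness* of the clause is a disjunct together with a value of $\bar y$ that makes it satisfiable, for the given $G$. It amounts to a consistent conjunction of at most $p$ literals in the atoms $S(\bar z)$. Ignore clauses without witnesses. A random $S$ satisfies each remaining clause with probability at least $2^{-p}$. Hence their number, if not zero, is $\Theta(m)$.

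We prove the following for every integer $\kappa\ge\max(2,2v\ell)$.

(∗) *In polynomial time we can discard all but $O(\kappa^\ell)$ witnesses of each clause, so that the optimum falls by $O(m\log\kappa/\kappa)$.*

Two witnesses of a clause have the same *type* if they use the same disjunct and have the same equalities among the components of $(\bar x,\bar y)$. Within a type, a witness is determined by the tuple of the $k\le\ell$ distinct elements of $\bar y$ that are not in $\bar x$. Scan these tuples in any order. Keep a tuple unless, for some proper subset $K$ of $\{1,\dots,k\}$, there are already $\kappa^{k-|K|}$ kept tuples of the type that agree with it on $K$. Then, for every $K$, at most $\kappa^{k-|K|}$ kept tuples share given values on $K$. In particular, at most $\kappa^k$ are kept.

To bound the loss, start with an optimal $S$ and perturb it in rounds. In a round, each element receives each of the marks $1,\dots,\ell$ independently with probability $1/\kappa$. Every atom containing a marked element then gets a fresh random truth value. We claim that if a witness $\omega$ of a clause is true before a round, then some kept witness of the clause is true after it with probability at least $c=2^{-\ell-p-1}$.

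If $\omega$ was kept, it is untouched with probability at least $1/2$. Otherwise, there is a set $K$ on which exactly $\kappa^j$ kept tuples agree with $\omega$, where $j=k-|K|$. Let $N$ count those among them whose $i$th element has mark $i$ for every $i\notin K$. Then $\mathbf E N=1$. For a set $J$ of positions outside $K$, at most $\kappa^{2j-|J|}$ ordered pairs of these tuples agree exactly on $K\cup J$. Both members of such a pair are counted with probability $\kappa^{-2j+|J|}$. Hence $\mathbf E N^2\le2^j$, and
$$\Pr[N>0]\ge(\mathbf EN)^2/\mathbf EN^2\ge2^{-\ell}.$$

The elements of $\bar x$, and those at the positions in $K$, occur at no other position of these tuples. So, independently of $N$, they are all unmarked with probability at least $1/2$. When both events occur, take a tuple counted by $N$. Its literals that involve no position outside $K$ are literals of $\omega$, and remain true. Its other literals receive fresh values, and are all true with probability at least $2^{-p}$. This proves the claim.

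Run $T=\lceil(\ln\kappa)/c\rceil$ rounds, and consider a clause with an initially true witness $\omega$. It can end without a true kept witness in only three ways:

- An element of $\omega$ is marked in some round. This has probability at most $Tv\ell/\kappa$.
- No element of $\omega$ is marked, yet no kept witness is true after any round. This has probability at most $(1-c)^T\le1/\kappa$.
- The first kept witness to be true after a round has an element marked later. This has probability at most $Tv\ell/\kappa$.

Summing over the clauses proves (∗).

Take $\kappa=\Theta(m^\delta\log m)$. Algorithm $f$ lists the kept witnesses, renumbering the atoms that occur. This takes $m^{1+\ell\delta}(\log m)^{O(1)}$ bits. The function $h$ returns a best assignment to these atoms, and $g$ extends it arbitrarily. ∎

### The Column Problem

All our lower bounds come from one search problem. Let $\mathcal C$ be the set of the $q=8s^3$ ordered triples of literals on $s$ variables, regarded as clauses. A *formula* is a subset of $\mathcal C$. The empty formula $\top$ is satisfiable.

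The input is an array of formulas with $b$ rows and $w$ columns. A column is *satisfiable* if each of its entries is. An *answer* names a column and gives a truth assignment for each of its entries, so that at least $9b/10$ of the entries are satisfied.

THEOREM 2. *Let $b\ge s$ and $w$ be polynomially bounded functions of $s$. Suppose that for all large $s$ there are polynomial-size circuits $f,g$ and a function $h$ such that*

(i) *$f$ maps every $b\times w$ array to a string of length $\lambda=o(bw)$, and*

(ii) *$g(X,h(f(X)))$ is an answer whenever $X$ has a satisfiable column.*

*Then* NP ⊆ coNP/poly.

*Proof.* We use two promise problems that are in AM, and therefore have nondeterministic circuits of polynomial size.

*Set size* [GS]. Given a circuit and a number $N>0$, accept if the circuit has at least $N$ satisfying inputs, and reject if it has at most $2N/3$.

*Entropy difference* [GV, AH]. Given circuits sampling $Y$ and $Y'$, and positive integers $i,N$ in unary, accept if $H(Y)-H(Y')\le i/N$, and reject if $H(Y)-H(Y')\ge(i+1)/N$. (The standard form has thresholds $-1$ and $1$. To reach it, take $2N$ independent copies of each variable and append $2i+1$ random bits to the second.)

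It suffices to prove the following for large $s$. For every distribution $D_0$ on unsatisfiable formulas and every distribution $D_1$ on satisfiable ones, some nondeterministic circuit $T$, of size bounded by a fixed polynomial, has
$$\Pr_{F\sim D_0}[T\text{ accepts }F]-\Pr_{F\sim D_1}[T\text{ accepts }F]\ge\frac1{800b}.\tag{1}$$
Indeed, the minimax theorem then gives a distribution on circuits that has this advantage on every pair of an unsatisfiable and a satisfiable formula. By the Chernoff bound, some sample of $O(qb^2)$ circuits estimates all $2^q$ acceptance probabilities within $1/(2400b)$. A suitable threshold on the number of accepting circuits then recognizes the unsatisfiable formulas. Since a threshold is monotone, this is again a nondeterministic circuit.

Fix $D_0$ and $D_1$. Let $r$ consist of one uniform random bit $r_e$ for each cell $e$. For an array $X$, obtain $X^r$ by replacing the entries with $r_e=0$ by $\top$. For fixed $X$ and $e$, define the mutual information
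$$\iota(X,e)=I(r_e;f(X^r))\in[0,1].$$
The bits of $r$ are independent, so $\sum_e\iota(X,e)\le\lambda$.

Choose a cell $e$ uniformly. For $0\le k\le b-1$, form a random array $X_k$ with independent entries as follows. The first $k$ of the other cells in the column of $e$ are drawn from $D_1$. All remaining cells, including $e$, are drawn from $D_0$. Since $X_0$ is independent of $e$,
$$\mathbf E\,\iota(X_0,e)\le\lambda/(bw)\le1/400.$$
There are two cases, according to whether $f$ pays more attention to a column of satisfiable formulas.

*Case 1: $\mathbf E\,\iota(X_{b-1},e)>1/200$.* Some step from $X_{k-1}$ to $X_k$ raises the expectation by at least $1/(400b)$. Fix $e$, and all entries except the one changed at this step, so as to retain this increase. Then $\iota$ becomes a function $\phi(F)$ of the one remaining entry, and
$$\mathbf E_{D_1}\phi-\mathbf E_{D_0}\phi\ge1/(400b).$$
Now $\phi(F)=H(f(X^r),r')-H(f(X^r),r_e)$, where $r'$ is a fresh random bit. Put $N=1600b$. For $i=1,\dots,N$, the entropy test gives a nondeterministic circuit $T_i$ that accepts if $\phi(F)\le i/N$ and rejects if $\phi(F)\ge(i+1)/N$. The fraction of these circuits that accept $F$ lies between $1-\phi(F)$ and $1-\phi(F)+2/N$. Hence one of them satisfies (1).

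*Case 2: $\mathbf E\,\iota(X_{b-1},e)\le1/200$.* Call $e$, together with the entries of $X_{b-1}$ outside $e$, the *context*. Given a context and a formula $F$, complete the context to an array $X$ by putting $F$ at $e$. Let $P_F$ be the distribution of $f(X^r)$ conditioned on $r_e=1$. Conditioned on $r_e=0$, the distribution is $P_\top$.

Apply Pinsker's inequality to each of these distributions and their average. It shows that their statistical distance $d(P_F,P_\top)$ is at most $\sqrt{2\iota(X,e)}$. Therefore, for a random context and $F\sim D_0$,
$$\mathbf E\,d(P_F,P_\top)\le1/10.\tag{2}$$

Say that $g$ *misses* $e$ if $g(X^r,h(f(X^r)))$ does not both name the column of $e$ and satisfy the entry of $X^r$ at $e$. Let
$$Q_F(z)=\Pr[\,f(X^r)=z\text{ and }g\text{ misses }e\mid r_e=1\,].$$
Choose a random context and a string $z\sim P_\top$. Build the context, $z$, $h(z)$, and the number $P_\top(z)$ into a circuit. Since $h(z)$ is now known, the event defining $Q_F(z)$ can be checked from $F$ and $r$ in polynomial size. The set size test thus gives a nondeterministic circuit $T$ that accepts $F$ if $Q_F(z)\ge\frac34P_\top(z)$ and rejects it if $Q_F(z)\le\frac12P_\top(z)$.

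If $F$ is unsatisfiable, then $Q_F=P_F$. The strings with $P_F(z)<\frac34P_\top(z)$ have probability at most $4d(P_F,P_\top)$ under $P_\top$. By (2), a formula from $D_0$ is accepted with probability at least $3/5$.

For any context and any $F$, the probability of acceptance over $z$ is at most $2\sum_zQ_F(z)$. So a formula from $D_1$ is accepted with probability at most $4\Pr[g\text{ misses }e]$, where $r_e$ is no longer conditioned. In this experiment, one column $j$ of $X$ is drawn from $D_1$ and the others from $D_0$. The row of $e$ is uniform and independent of $(j,X,r)$.

Column $j$ of $X^r$ is satisfiable, so $g$ produces an answer. With probability $1-w2^{-\Omega(b)}$, every other column of $X^r$ retains more than $b/10$ unsatisfiable entries, and the answer must name $j$. Hence $g$ misses $e$ with probability at most $1/10+o(1)$. A formula from $D_1$ is therefore accepted with probability at most $2/5+o(1)$, and some choice of the context and of $z$ gives (1). ∎

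### Lower Bounds

THEOREM 3. *Assume* NP ⊄ coNP/poly. *For every $\delta\in(0,1]$, the value of $\sigma_\Pi(\delta)$ is*

(a) *$1+B\delta$ for* MAX GSAT($B$), $B\ge1$;

(b) *$2$ for* NODE COVER;

(c) *at least $2$ for* SET COVER-3;

(d) *$2$ for* TSP(1, 2).

*Proof.* The upper bound in (a) is Theorem 1. For (d), send the distance matrix. For (b), compute a cover of size $U\le2\,OPT$. Nodes of degree greater than $U$ belong to every optimal cover. After their removal at most $U^2$ edges remain, and we send these.

For each lower bound we encode arrays, in polynomial time, as instances whose optimum is always $O(M)$. If the array has a satisfiable column, every solution with error at most $\Delta$ will yield an answer in polynomial time. By Theorem 2, there is then no $(\delta,\sigma)$-summary, provided that
$$M^{1-\delta}=o(\Delta)\qquad\text{and}\qquad M^\sigma=o(bw).\tag{3}$$

(a) Let $w=t^{B+1}$, and name the columns by tuples $(j_0,\dots,j_B)$ over $\{1,\dots,t\}$. Introduce variables $y_{i,j}$ for $0\le i\le B$ and $1\le j\le t$. With auxiliary variables $y'_{i,j}$, the $O(t)$ clauses
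$$\bigvee_jy_{i,j},\qquad y_{i,j}\to y'_{i,j},\qquad y'_{i,j}\to y'_{i,j+1},\qquad y'_{i,j}\to\neg y_{i,j+1}$$
(the last two for $j<t$) express that exactly one $y_{i,j}$ is true for each $i$. Repeat each of them $b$ times.

Give each row $\rho$ its own copy of the $s$ variables, and write $C^\rho$ for the clause $C\in\mathcal C$ on this copy. For every $\rho$, $C$, and $j_0$, include the clause
$$\neg y_{0,j_0}\ \vee\ C^\rho\ \vee\ \bigvee(y_{1,j_1}\wedge\cdots\wedge y_{B,j_B}).$$
The last disjunction runs over those $(j_1,\dots,j_B)$ for which $C$ is absent from the entry in row $\rho$ and column $(j_0,\dots,j_B)$.

There are $O(bts^3)$ clauses, and a satisfiable column lets us satisfy them all. An assignment that violates at most $\Delta=b/10$ of them selects exactly one column. In each row with no violated clause, it satisfies the selected entry. This is an answer.

Let $\sigma<1+B\delta$. For a large integer $K$, put $K'=\lfloor(1-\delta)K\rfloor+1$, $b=s^{K'}$, and $t=s^{K-K'-3}$. We may take $M=s^K$, and $bw\ge s^{(1+B\delta)K-4B-3}$. Thus (3) holds when $K$ is large enough.

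For the other parts we place the array on a dense graph made of large induced matchings. Such graphs go back to Ruzsa and Szemerédi [RS]. Related constructions are used for exact compression in [DvM], and for one-way communication in [GKK]. The following is a variant of the construction in [AMS].

Fix $\eta>0$ and an integer $d>2/\eta$. Some sphere about the origin contains a set $\Sigma$ of at least $t^{d-2}/d$ points of $\{1,\dots,t\}^d$. Take two copies of $\{-t,\dots,2t\}^d$ as the sides of a bipartite graph $H_0$. Its edges are those of the matchings
$$\{(z+v,\ z-v):v\in\Sigma\},\qquad z\in\{1,\dots,t\}^d.$$
An edge determines $z$, so these matchings are disjoint. They are also induced. Indeed, if $(z+v,z-v')$ is an edge with $v,v'\in\Sigma$, then $(v+v')/2$ is on the sphere, and so $v=v'$. Fix $t$ large. Then $H_0$ has $n_0$ nodes on each side and consists of $w_0$ induced matchings of $b_0$ edges each, where $b_0,w_0\ge n_0^{1-\eta}$.

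Fix a large $K$, and let $k=O(\log s)$ be least with $n=n_0^k\ge s^K$. Let $H$ be the $k$th power of $H_0$. Its nodes are $k$-tuples of left nodes or of right nodes, adjacent when they are adjacent in every coordinate. It consists of $w=w_0^k$ induced matchings $E_{\bar\jmath}$, one for each $\bar\jmath=(j_1,\dots,j_k)$, with $b=b_0^k$ edges each. Say that the pair $(i,j)$ *excludes* a node $u$ if the $j$th matching of $H_0$ does not cover $u_i$. The set $V_{\bar\jmath}$ of nodes covered by $E_{\bar\jmath}$ consists of those excluded by none of the pairs $(i,j_i)$.

Identify the cells of the array with the edges of $H$, so that the columns are the matchings. Write $F_{uv}$ for the entry on edge $uv$, with $u$ on the left. We shall achieve
$$M=ns^4,\qquad\Delta=\Omega(b/s^6).$$
This suffices. We have $b,w\ge n^{1-\eta}$ and $s\le n^{1/K}$. Given $\sigma<2$, choose $\eta<\min(\delta,1-\sigma/2)$. For large $K$, both (3) and $b\ge s$ hold.

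(b) Give each left node of $H$ a gadget of $s$ disjoint edges, each joining two complementary literals. Give each right node a gadget of $q$ disjoint triangles, one for each clause of $\mathcal C$, with corners labeled by its literals. Whenever $C\in F_{uv}$, join each corner of triangle $C$ at $v$ to the complementary literal at $u$.

Let $W$ be the total number of gadget nodes. For each pair $(i,j)$, add a block of $W$ independent nodes. Join it completely to the other blocks with the same $i$, and to the gadgets of the nodes that it excludes. The graph has $O(kns^3)$ nodes.

Because the matchings are induced, a satisfiable column gives an independent set of size $kW+b(s+q)$. In that case, the complement of a cover with error at most $b/10$ is an independent set of size at least $kW+b(s+q)-b/10>kW$. It must meet a block for every $i$, and it can meet only one. These blocks name a column $\bar\jmath$, and the rest of the set lies in the gadgets of $V_{\bar\jmath}$. The two gadgets of an edge $uv\in E_{\bar\jmath}$ contribute at most $s+q$ nodes. If they contribute that many, the literals chosen at $u$ satisfy $F_{uv}$. This happens for all but at most $b/10$ edges, so we have an answer.

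For (c) and (d) we first build a set $\Psi$ of ordinary clauses, of three kinds.

- Each node $u$ of $H$ has variables $y_{u,i,j}$ and $p_u$. Its $O(k)$ *local* clauses say that exactly one $y_{u,i,j}$ is true for each $i$, and that $p_u$ is true iff none of the chosen pairs excludes $u$. Thus $u$ holds the name of a column, and $p_u$ tells whether that column covers $u$.

- As in [PY], we keep copies consistent with an expander. Put a bounded-degree expander on the $2n$ nodes. For each of its edges $uu'$, include two-literal clauses expressing $y_{u,i,j}\equiv y_{u',i,j}$ for all $i,j$.

- Each left node $u$ has its own copy of the $s$ variables. For every $C\in\mathcal C$ it has the *long* clause
$$\neg p_u\ \vee\ C^u\ \vee\ \bigvee\{p_v:uv\text{ is an edge of }H,\ C\notin F_{uv}\}.$$

There are $\nu=O(ns)$ variables and $O(ns^3)$ clauses. Put $\Lambda=2q$. An assignment *serves* a set of clauses if each of them can be charged to a variable that makes it true, with at most $\Lambda$ charged to any one variable. This limit is what MAX SAT lacks: without it, a few wrongly set variables $p_v$ could satisfy most of the long clauses.

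CLAIM. *If the array has a satisfiable column, some assignment serves all of $\Psi$. Moreover, for some constant $\varepsilon>0$, an assignment serving all but $D\le\varepsilon b/\Lambda$ clauses yields an answer.*

For the first part, give every node the name $\bar\jmath$ of the column. For $uv\in E_{\bar\jmath}$, let the variables at $u$ satisfy $F_{uv}$. Charge the long clause of $u$ and $C$ to $p_u$ if $u\notin V_{\bar\jmath}$. Otherwise let $v$ be the partner of $u$, and charge it to a variable of $C^u$ if $C\in F_{uv}$, and to $p_v$ if not. A variable is charged at most $q$ long clauses and occurs in $O(k)$ others. This is within the limit for large $s$.

For the second part, group the nodes by the values of their $y$ variables. At most $D$ expander edges join different groups. By expansion, the groups with at most $n$ nodes have $O(D)$ nodes in total. For small $\varepsilon$, the remaining nodes therefore form one group. Call a node *sound* if it lies in this group and its local clauses hold. All but $O(D)$ nodes are sound. They hold the same name $\bar\jmath$, and a sound $v$ has $p_v$ true iff $v\in V_{\bar\jmath}$.

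Discard an edge $uv\in E_{\bar\jmath}$ if $u$ is unsound, or if one of its long clauses is unserved or is charged to $p_{v'}$ with $v'$ unsound. This discards $O(\Lambda D)\le b/10$ edges. Let $uv$ be a remaining edge, and let $C\in F_{uv}$. The long clause of $u$ and $C$ is not charged to $p_u$, which is true. If it were charged to some $p_{v'}$, then $v'$ would be a neighbor of $u$ in $V_{\bar\jmath}$. As the matching is induced, $v'=v$; but $p_v$ does not occur in this clause. Hence $C^u$ is true. So the variables at $u$ satisfy $F_{uv}$, which proves the claim.

(c) Take an element for each clause of $\Psi$. For each variable $x$, take $2\Lambda$ further elements arranged in a cycle, whose edges we call alternately positive and negative. The sets belonging to $x$ are the edges of its cycle, each positive edge together with any one clause containing $x$, and each negative edge together with any one clause containing $\neg x$. There are $O(ns^4)$ elements.

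Every cover uses at least $\Lambda$ sets belonging to each variable. An assignment serving all of $\Psi$ gives a cover of size $\nu\Lambda$. Consider a cover of size at most $\nu\Lambda+\Delta$. At most $\Delta$ variables use more than $\Lambda$ sets, and together they use at most $(\Lambda+1)\Delta$. Every other variable uses a perfect matching of its cycle, which is all positive or all negative. Set the variable accordingly. This serves all but at most $(\Lambda+1)\Delta$ clauses, so the claim allows $\Delta=\Omega(b/\Lambda^2)$.

(d) We adapt the textbook reduction to directed Hamilton path [Si], letting many clauses compete for one detour. For each variable $x$, take a path with arcs in both directions. Along it lie $2\Lambda$ *slots*, each a pair $l,r$ of consecutive nodes, with $l$ on the left. There is one *separator* node before the first slot, between consecutive slots, and after the last. There is one further node at each end. Both ends have arcs to both ends of the next variable's path, cyclically.

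Half of the slots of $x$ are positive and half negative. Add a node for each clause. A clause $C$ containing $x$ has arcs $l\to C\to r$ for every positive slot of $x$. A clause containing $\neg x$ has arcs $r\to C\to l$ for every negative slot. An assignment serving all of $\Psi$ gives a Hamilton cycle: cross the true variables from left to right and the false ones from right to left, and visit each clause from a slot of the variable charged for it.

Replace each node $v$ by a path of three cities $v^{\rm in},v^{\rm mid},v^{\rm out}$, and each arc $u\to v$ by the edge $u^{\rm out}v^{\rm in}$. These edges have length 1, and all other distances are 2. There are $O(ns^4)$ cities.

If the array has a satisfiable column, a tour with error at most $\Delta$ has at most $\Delta$ steps of length 2. Call a node *regular* if no such step touches its cities. All but at most $2\Delta$ nodes are regular. At a regular node the tour uses exactly one incoming and one outgoing arc. It cannot use both arcs between two regular nodes, since they would close a subtour.

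Consider a path whose nodes are all regular. Each separator is crossed in one direction or the other. We show that the two separators of a positive slot $l,r$ have the same direction; negative slots are symmetric. If both send their arcs into the slot, then $r$ has no outgoing arc: $l$ has already been entered, and $r$ cannot return to its separator. If both receive their arcs from the slot, then $l$ likewise has no incoming arc.

Thus the path has one direction, and we make $x$ true if it is left to right. In that case each $r$ sends its arc to a separator. So the path sends at most $\Lambda$ arcs to clauses, all from positive slots. The other direction is symmetric.

Every regular clause node is entered from some path. Each of the at most $2\Delta$ paths with an irregular node sends at most $4\Lambda$ arcs to clauses. Our assignment therefore serves all but $O(\Lambda\Delta)$ clauses, and again the claim allows $\Delta=\Omega(b/\Lambda^2)$. ∎

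We can now answer our question.

THEOREM 4. *Assume* NP ⊄ coNP/poly, *and let $\Pi$ be in* MAX NP$_\ell$.

(a) *Every reduction from* MAX GSAT($B$) *to $\Pi$ has degree at least $B-\ell$.*

(b) *Every reduction from* NODE COVER, SET COVER-3, *or* TSP(1, 2) *to $\Pi$ has degree at least $1$.*

*In particular,* MAX SAT *does not L-reduce to* MAX 3SAT, *the class* MAX NP *has no complete problem under L-reductions, and no problem in* (b) *L-reduces to a problem in* MAX NP.

*Proof.* By Proposition 1 and Theorem 1, a problem that reduces to $\Pi$ with degree $a$ has $\sigma(\delta)\le1+a+\ell\delta$. Compare with Theorem 3, taking $\delta=1$ for (a) and letting $\delta$ tend to 0 for (b). A complete problem would lie in some MAX NP$_\ell$, and MAX GSAT($\ell+1$) would reduce to it with degree 0. ∎

Since L-reductions compose, the same conclusions hold if MAX NP is first closed under L-reductions.

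## 3. EXTENSIONS

### Matching Reductions

The next theorem needs no assumption. It shows that Theorem 4(a) is tight for $\ell=0$, and that Theorem 4(b) is tight for NODE COVER and TSP(1, 2). It is a quantitative form of the use of proof checking in [KMSV].

THEOREM 5. *Every problem in* MAX NP$_\ell$ *reduces to* MAX 3SAT *with any rational degree $a>\ell$.* NODE COVER *and* TSP(1, 2) *do so with any rational degree $a>1$.*

*Proof.* We first compute a number $U=\Theta(m)$ and a circuit $D$ whose output is an integer between 0 and $U$, in binary. From any input $u$ we shall be able to find a solution with error at most $\max D-D(u)$.

For MAX NP$_\ell$, apply (∗) with $\kappa$ a large constant times $m\log m$. The loss is less than 1, and hence zero. Let $D$ count the clauses with a true kept witness. Its size is $m^{\ell+1}(\log m)^{O(1)}$.

For NODE COVER, remove the nodes of high degree as in Theorem 3. The input selects nodes among the ends of the remaining edges. If these and the removed nodes form a cover smaller than the approximate one, $D$ outputs the saving. Otherwise it outputs 0, and we use the approximate cover.

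For TSP(1, 2) on $n$ cities, the input gives the position of each city. By examining all pairs, $D$ checks that it describes a tour and outputs $2n$ minus the length. If it does not, $D$ outputs 0, and we use any tour. In these two cases the size is $m^2(\log m)^{O(1)}$.

We use two known results. First, there are systematic binary codes with linear-size encoding circuits, constructible in polynomial time, and decodable in polynomial time from a constant fraction $\rho$ of errors [Sp].

Second, there are short proofs of proximity [BS, Di, M]. For every $\rho>0$ there is a $\theta>0$ such that a circuit of size $t$ with inputs $y$ can be converted in polynomial time into a 3CNF formula $\Phi(y,z)$ with $t(\log t)^{O(1)}$ clauses and the following properties. If the circuit accepts $y$, some $z$ satisfies $\Phi$. If $y$ is at relative distance more than $\rho$ from every accepted word, then every $z$ violates at least a fraction $\theta$ of the clauses.

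For $0\le i\le\log_2U$, apply this to a circuit accepting the encodings of those $u$ for which bit $i$ of $D(u)$ is 1. We get formulas $\Phi_i(y,z_i)$ that share only $y$. Let $\mu=\lceil U^a\rceil$, and take new variables $x_i$. The instance $I'$ has

- $2^i\mu$ copies of the unit clause $x_i$, and
- $\lceil2^i\mu/(\theta|\Phi_i|)\rceil$ copies of $\neg x_i\vee C$, for each clause $C$ of $\Phi_i$.

The number $N$ of clauses of the second kind is $O(\mu U+\sum_i|\Phi_i|)=O(m^{1+a})$. For every $u$, some assignment satisfies $N+\mu D(u)$ clauses.

Conversely, given an assignment, decode $y$ to $u$, choosing $u$ arbitrarily if decoding fails. Suppose that bit $i$ of $D(u)$ is 0. Then $y$ is at distance more than $\rho$ from every word accepted by the $i$th circuit, since otherwise the decoder would have returned that word's message. So if $x_i$ is true, at least $2^i\mu$ of its clauses of the second kind are violated, which cancels its gain. The assignment therefore satisfies at most $N+\mu D(u)$ clauses.

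It follows that $OPT(I')=N+\mu\max D=O(m^{1+a})$, and that error $E$ in $I'$ gives error at most $E/\mu$ in $I$. Finally, maximum satisfiability for lists of clauses with at most four literals is in MAX SNP, so it L-reduces to MAX 3SAT [PY, Theorem 2]. ∎

### Problems with Weights

Theorem 4 concerns the classes as originally defined, in which the objective counts tuples. If the target may carry fractional weights, we can give each clause of $I'$ weight $1/\mu$. This yields an L-reduction, once instances with optimum 0 are handled separately. Fractional weights therefore change the reach of L-reductions, even when their denominators are polynomially bounded.

### Permutation Problems

In the class MAX SNP[$\pi$] of [PY], the solution is a permutation, and each tuple imposes a Boolean combination of boundedly many comparisons. A random permutation meets each satisfiable condition with constant probability. So there are $O(m)$ such conditions, and they can be listed in $O(m\log m)$ bits. Hence $\sigma(\delta)\le1$, and Theorem 4 holds for these targets with $\ell=0$. For example, MAX SAT does not L-reduce to MAXIMUM SUBDAG unless NP ⊆ coNP/poly.

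## 4. DISCUSSION

The bound on the optimum in an L-reduction preserves something besides approximability, namely the amount of information needed to find a good solution. By this measure, assuming NP ⊄ coNP/poly, the exponents of MAX 3SAT, MAX SAT, and NODE COVER are at most $1$, exactly $1+\delta$, and exactly $2$, although the three problems are equivalent under the reductions of [KMSV].

Some assumption is necessary, since all these L-reductions exist trivially if P = NP. Fomin and Golovach [FG] have recently based many kernel lower bounds on NP ≠ coNP. Our proof uses the values of $h$ as advice, and we do not know whether that weaker assumption suffices here.

Three other questions remain. For $1\le\ell<B$, we have located the least degree of a reduction from MAX GSAT($B$) into MAX NP$_\ell$ only between $B-\ell$ and $B$. We do not know whether a single level MAX NP$_\ell$, with $\ell\ge1$, has a complete problem. Finally, our bound for compressing NODE COVER holds at relative error $OPT^{-\delta}$ for every $\delta>0$, but it leaves constant relative error open.
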